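# Sharp Depth Bounds for Planar Locally Stable Neural ODEs and Their Regions of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Zubov projection layer of Harting, Johansson, Tarbouriech, and Barreau yields neural ODEs with an exactly known region of attraction. Its Lyapunov function is a Polyak–Łojasiewicz network, and its universality rests on a density hypothesis that was left open. We determine what such a network with $K$ monotone blocks can achieve in the plane, when the size and distortion of each block are unrestricted. First, approximating a smooth Lyapunov function with a nondegenerate minimum, in $\mathcal C^1$ on a compact sublevel set, takes $\beta/\pi+O(1)$ blocks. Here $\beta$ is the largest angle by which the normal of a level curve turns backward, so no fixed $K$ gives a dense class. Second, consider 1-Lipschitz fields for which the unit disc is a positively invariant subset of the region of attraction of an exponentially stable origin. Over these fields, the worst-case uniform error of the best model is of exact order $K^{-1/2}$. Third, for the damped double-well Duffing oscillator, certifying a compact set without false positives takes between $N$ and $N+11$ blocks, where $N$ is the largest number of barrier crossings of a trajectory starting in the set.

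## I. Introduction

When the vector field of a system

$$\dot x=f(x)\tag{1}$$

is estimated from data, a small fitting error does not ensure that the estimate has a stable equilibrium. One remedy is to build a Lyapunov function into the model. Manek and Kolter [2] did so with a projection that enforces global stability. Harting, Johansson, Tarbouriech, and Barreau [1] introduced the *Zubov projection layer*, which enforces local stability and makes the region of attraction (ROA) of the model equal to a sublevel set of the learned Lyapunov function.

This guarantee requires a Lyapunov network with a single critical point for every choice of weights. The network used in [1] is a Polyak–Łojasiewicz network (PLNet) [3], [4], that is, half the squared norm of a composition of monotone blocks and isometries. The universal approximation result [1, Corollary 2] assumes that the Lyapunov networks form a dense class, and [1, Section VI-A] asks whether PLNets do. The result gives no approximation rate and does not compare the ROA of the model with the true one.

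We study these questions for planar systems, the setting of all experiments in [1]. The limiting resource turns out to be the number of monotone blocks, which we call the *depth*.

### A. Related Works

A smooth proper function with a unique, nondegenerate critical point at its minimum is, up to a constant, the squared norm of a diffeomorphism; see [5]–[7]. Jongeneel [7] combined this representation with the Sobolev universality of invertible networks [8] to approximate Lyapunov functions of hyperbolic equilibria. That result concerns invertible networks built from neural ODE flows, without a bound on the number of layers. Liu [9] proves a universality theorem for anchored neural Lyapunov functions, a different architecture.

For invertible networks, Koehler, Mehta, and Risteski [10] obtain depth lower bounds when the number of parameters per layer is bounded. A common depth for a class of diffeomorphisms under uniform geometric bounds is obtained in [11]. We bound neither the parameters per block nor the geometry of the target's Lyapunov functions.

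Several ideas in our proofs have earlier sources.

- The bound on the angle by which one monotone block turns a chord is noted in [3]. Freedman and He [12] used winding to bound from below the number of small-distortion factors of a planar map.
- Our factorization uses Smale's method of interpolating the angle of a planar vector field [13].
- The backturn of a curve, and its comparison with a monotone angle, come from Kaplan's theory of close-to-convex functions [14].
- Averaged fixed-point iterations were used inside constrained networks by Murari, Furuya, and Schönlieb [15].

### B. Contributions

All results are for two-dimensional systems and blocks of unrestricted size and distortion.

**Depth of a Lyapunov function:** We identify the least depth at which a smooth Lyapunov function with a nondegenerate minimum can be approximated, up to five blocks (Theorem 1). The density question of [1] therefore has a negative answer at every fixed depth (Corollary 1).

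**Optimal approximation rate:** For Lipschitz targets on a positively invariant disc inside the ROA, the worst-case error at depth $K$ is of order $K^{-1/2}$ (Theorem 2). The upper bound needs no density hypothesis, and its constant does not depend on a decay rate or stability margin.

**Region of attraction:** For the Duffing oscillator with any positive damping, each block extends the largest valid certified region by one barrier crossing, up to an absolute additive constant (Theorem 3).

### C. Organization

Section II describes the model class and states the problem. Section III treats Lyapunov functions, Section IV the approximation rate, and Section V the Duffing oscillator. Section VI concludes. The longer proofs are in the Appendix.

### D. Notation

We write $B_r$ for the open disc of radius $r$ about the origin, $B\triangleq B_1$, and $S_1(V)\triangleq\{x\mid V(x)<1\}$. We set $v(w)\triangleq w/\|w\|$ for $w\ne0$ and $v(0)\triangleq0$. Smooth means $\mathcal C^\infty$.

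Rotation by $\theta$ is denoted $R_\theta$. An *angle from $u$ to $w$* is a real number $\theta$ such that $w$ is a positive multiple of $R_\theta u$. An *angle of $w$* is an angle from $(1,0)$ to $w$. Angles are always chosen continuously. The *oscillation* of a function is its supremum minus its infimum. The constants $c$, $C$, and those in $O(\cdot)$ are absolute.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

*PLNets.* A *block* is a map $F:\mathbb R^2\to\mathbb R^2$ of the feed-through form of [3]:

$$z=\sigma(Wz+Ux+b),\qquad F(x)=\mu x+U^\top\Lambda z+b_y .\tag{2}$$

Here $z=(z_1,\dots,z_L)$ collects the hidden layers, and $W$ has nonzero blocks only from $z_{k-1}$ to $z_k$. The matrix $\Lambda$ is positive diagonal, $\mu>0$, and for some $\gamma>0$,

$$2\Lambda-\Lambda W-W^\top\Lambda\succeq\tfrac2\gamma\Lambda UU^\top\Lambda .\tag{3}$$

As in [1], $\sigma$ is the rectified Huber unit (ReHU). It is $\mathcal C^1$, differs from ReLU by a bounded function, and restricts to a homeomorphism of $[0,\infty)$. Every block is strongly monotone and Lipschitz [3, Section 3.2], and is thus an orientation-preserving $\mathcal C^1$ diffeomorphism.

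A network of *depth* $K\ge1$ is a map $g=O_K\circ F_K\circ\cdots\circ O_1\circ F_1\circ O_0$, with blocks $F_k$ and affine isometries $O_k$. The class $\widehat{\mathcal V}_K$ consists of the corresponding functions $\widehat V=\frac12\|g-g(0)\|^2$. The identity is a block, so these classes increase with $K$.

*Zubov projection layer.* With $v=v(\nabla\widehat V)$, the model of [1] is

$$\hat f\triangleq(I-vv^\top)\hat f_0-v\,\hat\omega\,(1-\widehat V^2).\tag{4}$$

Here $\hat f_0=N_1-N_1(0)$ and $\hat\omega(x)=\sigma(N_2(x)-N_2(0))+\kappa\|x\|$, where $\kappa>0$ and $N_1,N_2$ are ordinary networks. Their activations are continuous and nonpolynomial, so they approximate any continuous function uniformly on compact sets [16]. The ROA of $\hat f$ is $S_1(\widehat V)$ [1, Proposition 2]. We write $\mathcal M_K$ for the set of models (4) with $\widehat V\in\widehat{\mathcal V}_K$.

The best achievable error depends only on $\widehat V$.

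**Lemma 1.** *Let $\Omega\subset S_1(\widehat V)$ be compact with $0\in\Omega$, and let $f$ be continuous with $f(0)=0$. Then*

$$\inf_{\hat f_0,\hat\omega}\|f-\hat f\|_{\mathcal C(\Omega)}=\max_\Omega\, v(\nabla\widehat V)^\top f .$$

*Proof.* We have

$$\hat f-f=(I-vv^\top)(\hat f_0-f)-v\big(v^\top f+\hat\omega(1-\widehat V^2)\big),$$

which gives the inequality $\ge$. For the converse, set $\omega\triangleq\max\{-v^\top f,0\}/(1-\widehat V^2)$. This function is continuous on $\Omega$ and vanishes at $0$. Let $N_1\to f$, $N_2\to\sigma^{-1}\circ\omega$, and $\kappa\to0$. The pointwise error then tends uniformly to $\max\{v^\top f,0\}$. ∎

*Planar flows.* We use two classical facts [17]. By the Poincaré–Bendixson theorem, a nonempty compact limit set of a smooth planar field contains an equilibrium or is a periodic orbit. By index theory, every periodic orbit encloses an equilibrium.

**Lemma 2.** *Let $X$ be a smooth planar field that vanishes only at $0$ and is a negative multiple of $x$ near $0$ and near infinity. If some unbounded orbit tends to $0$, then all orbits do.*

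*Proof.* Forward orbits are bounded, and $0$ is asymptotically stable. A periodic orbit would enclose $0$ and so would cross the given orbit, which is impossible. Hence every forward limit set contains $0$. ∎

### B. Problem Formulation

Let $\mathcal R$ be the ROA of the origin for (1). The first item below is the standing assumption of [1]. The other two fix the domain and the scale.

**Assumption 1.** The planar vector field $f$ satisfies:

1. $f$ is $\mathcal C^1$, it is $\mathcal C^3$ near $0$, $f(0)=0$, and $Df(0)$ is Hurwitz;
2. $\overline B$ is positively invariant and contained in $\mathcal R$;
3. $f$ is 1-Lipschitz on $\overline B$.

**Problem:** Determine which Lyapunov functions can be approximated from $\widehat{\mathcal V}_K$, and find the order of

$$e_K\triangleq\sup_{f\text{ satisfying Assumption 1}}\ \inf_{\hat f\in\mathcal M_K}\|f-\hat f\|_{\mathcal C(\overline B)} .$$

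Without the projection, the inner infimum would be zero. Thus $e_K$ measures the cost of the stability constraint.

## III. Depth of a Lyapunov Function

In this section, we show that one geometric quantity determines the required depth.

**Definition 1.** Let $\Delta$ be a compact set bounded by a smooth Jordan curve, with $0\in\Delta^\circ$. A function $V$, smooth near $\Delta$, is *admissible on $\Delta$* if it is positive definite, is constant on $\partial\Delta$, has no critical point in $\Delta\setminus\{0\}$, and has $D^2V(0)\succ0$.

The level sets of such a function in $\Delta\setminus\{0\}$ are Jordan curves around the origin.

**Definition 2.** Parameterize a $\mathcal C^1$ Jordan curve counterclockwise with period 1. Let $\nu:\mathbb R\to\mathbb R$ be an angle of its outer normal, so that $\nu(t+1)=\nu(t)+2\pi$. The *backturn* of the curve is

$$\max_{s\le t}\,\big(\nu(s)-\nu(t)\big).$$

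The backturn $\beta(V)$ of an admissible function is the largest backturn of its level curves.

Backturn is continuous under $\mathcal C^1$ convergence of curves, and it vanishes for convex curves. Small level curves are convex, so $\beta(V)$ is finite.

**Theorem 1.** *Let $V$ be admissible on $\Delta$.*

1. *If $V$ is a limit in $\mathcal C^1(\Delta)$ of functions in $\widehat{\mathcal V}_K$, then $\beta(V)\le K\pi$.*
2. *If $\beta(V)<m\pi$ for an integer $m$, then for every $\varepsilon>0$ there is $\widehat V\in\widehat{\mathcal V}_{m+4}$ such that, on $\Delta$,*

$$|\widehat V-V|\le\varepsilon,\qquad\|\nabla\widehat V(x)-\nabla V(x)\|\le\varepsilon\|x\|.\tag{5}$$

*Hence the least depth at which $V$ can be approximated lies between $\beta(V)/\pi$ and $\beta(V)/\pi+5$.*

### A. Lower Bound

All our lower bounds come from the following lemma.

**Lemma 3.** *Every $\widehat V\in\widehat{\mathcal V}_K$ equals $\frac12\|g\|^2$ for an orientation-preserving $\mathcal C^1$ diffeomorphism $g$ of $\mathbb R^2$ with $g(0)=0$. Moreover, there are continuous functions $\xi,\zeta$ with values in $(-K\pi/2,K\pi/2)$ such that:*

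- *for $x\ne q$, $\xi(x,q)$ is an angle from $x-q$ to $g(x)-g(q)$;*
- *for $x\neq0$, $\zeta(x)$ is an angle from $g(x)$ to $\nabla\widehat V(x)$.*

*Proof.* Conjugation by an affine isometry preserves strong monotonicity. We may therefore move all isometries to the output, where they do not affect $\widehat V$. After a translation, $g=F_K\circ\cdots\circ F_1$ with each $F_k$ strongly monotone, Lipschitz, and $\mathcal C^1$.

A chord and its image under $F_k$ have positive inner product, so the angle between them has a continuous choice in $(-\pi/2,\pi/2)$. Summing over $k$ gives $\xi$. Likewise $w^\top DF_k^\top w>0$ for $w\ne0$. Since $\nabla\widehat V=DF_1^\top\cdots DF_K^\top g$, summing gives $\zeta$. ∎

**Remark 1.** The proof does not use the form (2). The lower bounds in Theorems 1–3 thus hold for arbitrary strongly monotone, Lipschitz, $\mathcal C^1$ blocks, including $\mathcal C^1$ residual blocks with a contractive residual.

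*Proof of Theorem 1, part 1.* Along a level curve of $\widehat V$, the angle of $g$ increases, and $\nu$ is this angle plus $\zeta$. So every level curve of $\widehat V$ has backturn less than $K\pi$.

Suppose $\widehat V\to V$ in $\mathcal C^1(\Delta)$, and fix a level curve of $V$ in $\Delta^\circ$. By the implicit function theorem, the same level set of $\widehat V$ contains a Jordan curve that converges to it in $\mathcal C^1$. This curve is the whole level set, since the latter is itself a Jordan curve. The bound passes to the limit, and to $\partial\Delta$ by continuity. ∎

**Corollary 1.** *For every $K$, some smooth, proper, positive definite function on $\mathbb R^2$ with a unique critical point cannot be approximated from $\widehat{\mathcal V}_K$ in $\mathcal C^1$ on compact sets.*

*Proof.* Let $\psi$ rotate the circle of radius $r$ about $(1,0)$ by a smooth angle $\tau(r)$, where $\tau=2\pi K$ near $0$ and $\tau=0$ for $r\ge1/2$. Then $V\triangleq\|\psi^{-1}\|^2$ is admissible on $\psi(\overline B)$.

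Deform $\tau$ linearly to zero. This shows that the normal angle of $\psi(\partial B)$ exceeds that of $\partial B$ by $2\pi K$ at $(1,0)$, and agrees with it outside the twist. Hence $\beta(V)\ge2\pi K-\pi/2>K\pi$. ∎

### B. Upper Bound

We write $V$ as a squared norm, factor the resulting diffeomorphism, and approximate each factor by one block. The next three lemmas are proved in Appendices A–C.

**Lemma 4.** *Let $V$ be admissible on $\Delta$, with $\beta(V)<m\pi$ for an integer $m$. Then $V=\frac12\|g\|^2$, where $g=(g_1,g_2)$ is a smooth orientation-preserving diffeomorphism from a neighborhood of $\Delta$ onto an open disc about $0$, and $\nabla g_1$ has an angle $\alpha$ with $|\alpha|<(m+2)\pi/2$.*

Call $T$ *elementary* if $T(s,t)=(t,-h(s,t))$ for a smooth function $h$ on $\mathbb R^2$ with $\partial_sh>0$.

**Lemma 5.** *On $\Delta$, the map $g$ of Lemma 4 equals $T_{m+3}\circ\cdots\circ T_1\circ O$, where the $T_j$ are elementary and $O$ is a rotation.*

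**Lemma 6.** *Let $\Phi$ be smooth and convex on an open convex set. On every compact subset, $\nabla\Phi$ is a $\mathcal C^1$ limit of blocks.*

*Proof of Theorem 1, part 2.* We show by induction that $T_j\circ\cdots\circ T_1\circ O$ is a $\mathcal C^1(\Delta)$ limit of maps $A\circ G$, where $A$ is a positive diagonal matrix and $G$ is a network with $j$ blocks. The case $j=0$ is clear.

For the inductive step, fix $A=\operatorname{diag}(p,q)$ and $G$, and let $T$ be elementary. Choose a smooth $H$ with $\partial_sH(s,t)=h(ps,qt)$, and set

$$\Phi_\kappa(s,t)\triangleq\kappa H(s,t)+t^2/2 .$$

Take a bounded open rectangle containing $G(\Delta)$. On it, the Hessian of $\Phi_\kappa$ has first entry $\kappa\,\partial_s^2H>0$ and determinant $\kappa\,\partial_s^2H+\kappa^2\det D^2H$. So $\Phi_\kappa$ is convex there for small $\kappa>0$. As $\kappa\to0$,

$$\operatorname{diag}(q,1/\kappa)\,R_{-\pi/2}\nabla\Phi_\kappa=\big(qt+q\kappa\,\partial_tH,\,-h(ps,qt)\big)\longrightarrow T\circ A$$

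in $\mathcal C^1$. Fixing $\kappa$ and then applying Lemma 6 to $\Phi_\kappa$ completes the step.

The last diagonal matrix is the gradient of a convex quadratic, so it costs one more block. Thus $g$ is a $\mathcal C^1(\Delta)$ limit of networks $\hat g$ of depth $m+4$. By the mean value theorem near $0$, and by uniform convergence elsewhere, $\|\hat g(x)-\hat g(0)-g(x)\|/\|x\|\to0$ uniformly. Since $\nabla\widehat V=D\hat g^\top(\hat g-\hat g(0))$, we obtain (5). ∎

## IV. Optimal Approximation Rate

We now pass from Lyapunov functions to the dynamics.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $K\ge1$,*

$$cK^{-1/2}\le e_K\le CK^{-1/2}.$$

*The upper bound is achieved by models with $\overline B\subset S_1(\widehat V)$.*

This is the order of accuracy of a piecewise constant approximation on $K$ cells. In the worst case, a block of unlimited size is therefore worth only a bounded number of mesh cells.

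### A. Lower Bound

A 1-Lipschitz field of speed $\varepsilon$ can turn by about $1/\varepsilon$ per unit length. We let it do so along a curve of length about $1/\varepsilon$.

*Proof of the lower bound.* Let $\varepsilon$ be small. Inside the square $[0.2,0.5]\times[0.1,0.4]$, draw a smooth serpentine arc with rows $10\varepsilon$ apart, curvature at most $1/(2\varepsilon)$, and length $\ell\ge c/\varepsilon$. Arrange that its normal tube of radius $\varepsilon$ is embedded in the square. The arc-length coordinate $s$ on the tube satisfies $\|\nabla s\|\le2$. Let $\Gamma$ be the subarc $\varepsilon\le s\le\ell-\varepsilon$.

Choose smooth functions as follows.

- The cutoff $\chi:\mathbb R^2\to[0,1]$ is supported inside the tube, equals 1 on $\Gamma$, and has $\|\nabla\chi\|\le C/\varepsilon$.
- The angle $\Theta$ is supported inside the tube and equals $s/\varepsilon$ near the support of $\chi$.
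- The cutoff $\chi_1:\mathbb R^2\to[0,1]$ is independent of $\varepsilon$, vanishes on $B_{3/4}$, and equals 1 outside $B_{7/8}$.

Take $0<\kappa\le\varepsilon$ with $\kappa\max\|\nabla\Theta\|\le1$, and set

$$\rho\triangleq\kappa+\varepsilon(\chi+\chi_1),\qquad f(x)\triangleq-c_0\,\rho(x)R_{\Theta(x)}x .$$

On $\overline B$ we have $\|Df\|\le c_0(\rho+\|\nabla\rho\|+\rho\|\nabla\Theta\|)\le1$ for a suitable absolute $c_0>0$. The negative horizontal axis is an orbit, so all orbits tend to $0$ by Lemma 2. Also, $f=-c_0\kappa x$ near $0$, and $f=-c_0(\kappa+\varepsilon)x$ on $\partial B$. Hence $f$ satisfies Assumption 1. On $\Gamma$ we have $\|f\|\ge c_0\varepsilon/5$.

Suppose that some $\hat f\in\mathcal M_K$ has error less than $c_0\varepsilon/5$ on $\overline B$. Let $x^*$ maximize $\widehat V$ on $\overline B$. Since $0$ is the only critical point, $x^*\in\partial B$ and $v(\nabla\widehat V(x^*))=x^*$. If $\widehat V(x^*)\ge1$, then (4) gives $x^{*\top}\hat f(x^*)\ge0$, and the error at $x^*$ is at least $c_0\varepsilon$. Therefore $\overline B\subset S_1(\widehat V)$.

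It follows that $v^\top\hat f\le0$ on $\Gamma$, so $v^\top f<\|f\|$ there. Thus the angle from $-\nabla\widehat V$ to $f$ has a continuous choice in $(-\pi,\pi)$ on $\Gamma$. By Lemma 3, $\xi(x,0)+\zeta(x)$ is an angle from $-x$ to $-\nabla\widehat V(x)$. The sum of these angles has absolute value less than $(K+1)\pi$, and it differs from $\Theta$ by a constant on $\Gamma$. Hence

$$(\ell-2\varepsilon)/\varepsilon<2(K+1)\pi .$$

Since $\ell\ge c/\varepsilon$, this fails when $\varepsilon$ is a sufficiently small absolute multiple of $K^{-1/2}$. ∎

### B. Upper Bound

Assumption 1 places no bound on the backturn of the Lyapunov functions of $f$. The main step is to show that such a bound becomes available once a small error is allowed.

**Proposition 1.** *Let $f$ satisfy Assumption 1, and let $0<\varepsilon\le1/100$. There is a function $V$, admissible on a set $\Delta$ with $\overline B\subset\Delta^\circ$, such that*

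$$\beta(V)\le C\varepsilon^{-2},\qquad v(\nabla V)^\top f\le300\,\varepsilon\quad\text{on }\overline B .$$

The proof is in Appendix D. By Lemma 2, one orbit running from infinity to the origin is enough to certify stability. We construct a curve of this kind that follows $f$ closely wherever $f$ is not small, and whose angles vary by only $O(\varepsilon^{-2})$. We then build a nonvanishing field around it.

*Proof of the upper bound.* For $K$ below an absolute constant, take $\widehat V=\frac12\|x\|^2$ and apply Lemma 1 with $\|f\|\le1$.

For larger $K$, choose $\varepsilon$ of order $K^{-1/2}$ so that Proposition 1 gives $\beta(V)<(K-4)\pi$. Scale $V$ so that $V<1$ on $\overline B$. The ratio $\|\nabla V(x)\|/\|x\|$ is bounded below on $\Delta\setminus\{0\}$. So (5) provides $\widehat V\in\widehat{\mathcal V}_K$ with $\overline B\subset S_1(\widehat V)$ and $\|v(\nabla\widehat V)-v(\nabla V)\|\le\varepsilon$ on $\overline B$. Lemma 1 then gives a model with error at most $302\,\varepsilon$. ∎

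## V. Region of Attraction of the Duffing Oscillator

The depth restriction also affects a standard mechanical system. For $\delta>0$, consider

$$\dot y=w,\qquad\dot w=-\delta w-P'(y),\qquad P(y)\triangleq(y^2-1)^2/4,\tag{6}$$

with state $x=(y-1,w)$, so that the origin is the bottom of the right well. For $x\in\mathcal R$, let $N(x)$ be the number of times $t\ge0$ at which the trajectory from $x$ crosses the barrier $y=0$.

**Theorem 3.** *Consider (6) with any $\delta>0$. Let $\Omega\subset\mathcal R$ be compact with $0\in\Omega$, and let $N\triangleq\max_{x\in\Omega}N(x)$.*

1. *If $\widehat V\in\widehat{\mathcal V}_K$ and $\Omega\subset S_1(\widehat V)\subset\mathcal R$, then $K\ge N$.*
2. *There is $\widehat V\in\widehat{\mathcal V}_{N+11}$ with $\Omega\subset S_1(\widehat V)\subset\mathcal R$ for which the models (4) approximate (6) arbitrarily well on $\Omega$.*

*Proof.* Part 2 is proved in Appendix E. For part 1, let $q$ be the saddle $y=w=0$. The set $\mathcal R$ is simply connected and omits $q$. So $x-q$ has a continuous angle $\varphi$ on $\mathcal R$ with $\varphi(0)=0$. Along a trajectory, $\varphi\to0$, and $\dot\varphi=-1$ whenever $y=0$. Therefore

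$$N(x)\pi-\pi/2\le\varphi(x)<N(x)\pi+\pi/2 .\tag{7}$$

In particular, $N$ is finite.

Take $g$ and $\xi$ from Lemma 3. For $x\in S_1(\widehat V)$ we have $\|g(x)\|<\|g(q)\|$. So the angle $\vartheta(x)$ from $-g(q)$ to $g(x)-g(q)$ can be taken in $(-\pi/2,\pi/2)$. Since $S_1(\widehat V)$ is connected,

$$\varphi(x)=\xi(0,q)+\vartheta(x)-\xi(x,q)<K\pi+\pi/2 .$$

By (7), $N(x)\le K$. ∎

**Remark 2.** Part 1 assumes nothing about the accuracy of the model. If a model of depth $K$ certifies a state with more than $K$ crossings, then it also certifies a state outside the true ROA. Neither more data nor wider blocks can prevent this.

## VI. Conclusion and Perspectives

In the plane, the depth of a PLNet measures how far its level curves can turn backward. This gave the least depth for an admissible Lyapunov function up to five blocks, the optimal rate $K^{-1/2}$ under Assumption 1, and the least depth for valid certified regions of the Duffing oscillator up to eleven blocks.

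The upper bounds count blocks only. They do not control the width, the number of hidden layers, or the distortion of a block, and it would be useful to quantify these. The optimal rate for smoother classes of targets is another natural question. All arguments use planar topology, and we make no claim about higher dimensions.

## Appendix

### A. Proof of Lemma 4

Enlarge $\Delta$ to a slightly larger sublevel set, keeping $\beta(V)<m\pi$. We seek $g$ of the form

$$g=\sqrt{2V}\,R_\rho\,v(\nabla V),$$

where $\rho$ is smooth off the origin and satisfies

$$|\rho|<m\pi/2,\qquad(\nu+\rho)'>0\ \text{ along every level curve}.\tag{8}$$

*Near the origin.* Write $V(x)=\frac12x^\top S(x)x$ with $S$ smooth and positive definite, and put $g_0(x)\triangleq S(x)^{1/2}x$. Since $Dg_0(0)\succ0$, this is an orientation-preserving local diffeomorphism. Also, $g_0^\top\nabla V=g_0^\top Dg_0^\top g_0>0$ for small $x\ne0$. So the angle in $(-\pi/2,\pi/2)$ from $\nabla V$ to $g_0$ satisfies (8).

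*Near a level curve.* Let the curve have backturn $\beta$. The function $\theta(t)\triangleq\max_{s\le t}\nu(s)-\beta/2$ is nondecreasing. The difference $\theta-\nu$ is periodic and bounded in absolute value by $\beta/2$. Mollify $\theta$, and take a convex combination with $2\pi t$ that gives the latter a small weight. Then $\rho\triangleq\theta-\nu$ satisfies (8) on the curve, and any smooth extension satisfies (8) on nearby level curves.

*Patching.* The conditions (8) are convex in $\rho$. They are therefore preserved when the local choices are combined by a partition of unity in the variable $V$. The resulting map $g$ equals $g_0$ near $0$ and sends each level curve diffeomorphically onto its circle, preserving orientation. Hence it is a diffeomorphism onto a disc.

*The angle of $\nabla g_1$.* The domain is simply connected, and $Dg(x)^\top$ induces a circle map of degree one. So there is a continuous angle $r(x,e)$ from a unit vector $e$ to $Dg(x)^\top e$. Since $\nabla V=Dg^\top g$, we can normalize it so that $r(x,v(g(x)))=-\rho(x)$ for $x\neq0$.

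An orientation-preserving linear map preserves the cyclic order of directions and commutes with $e\mapsto-e$. Hence $r(x,\cdot)$ has oscillation less than $\pi$. It follows that $\alpha\triangleq r(\cdot,(1,0))$ satisfies $|\alpha|<m\pi/2+\pi$ off the origin. At the origin, continuity gives $|r(0,e)|\le\pi/2$ for some $e$, so the same bound holds. ∎

### B. Proof of Lemma 5

Let $M\triangleq m+2$. Shrink the disc slightly and multiply $\alpha$ by a cutoff. We may then assume that $\alpha$ is smooth and compactly supported on $\mathbb R^2$, satisfies $|\alpha|<M\pi/2$, and is an angle of $\nabla g_1$ on the domain of $g$. Define

$$\theta_j\triangleq\frac jM\alpha-(M-j)\frac\pi2\quad(0\le j\le M),\qquad\theta_{-1}\triangleq\theta_0-\frac\pi2 .$$

Then $0<\theta_j-\theta_{j-1}<\pi$ and $\theta_M=\alpha$. Let $n_j$ be the unit field with angle $\theta_j$. Outside a large square aligned with its value at infinity, it equals a constant $n_j^\infty$.

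*First integrals.* The field $R_{\pi/2}n_j$ has no zeros, so by the Poincaré–Bendixson theorem it has no bounded half-orbit. Outside the square its orbits are parallel lines. Every orbit therefore crosses, exactly once, a fixed line lying upstream of the square and parallel to $n_j^\infty$.

Let $u_j(x)$ be the $n_j^\infty$-coordinate of this crossing for the orbit of $x$. Then $u_j$ is a smooth submersion, and $\nabla u_j$ is a positive multiple of $n_j$. The difference $u_j(x)-x^\top n_j^\infty$ is bounded. Indeed, it vanishes outside the invariant strip through the square, and both terms are bounded inside that strip.

*The first $M$ factors.* For $0\le j\le M$, the map $G_j\triangleq(u_{j-1},u_j)$ has positive Jacobian and lies at bounded distance from a rotation. It is thus a proper local diffeomorphism of $\mathbb R^2$, and hence a diffeomorphism. The map $G_0$ is a rotation. Each $T_j\triangleq G_j\circ G_{j-1}^{-1}$ has first component $t$ and positive Jacobian, so it is elementary.

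*The last factor.* The level sets of $g_1$ are preimages of chords, so they are connected. Hence $u_M$ is a function of $g_1$ with positive derivative. Compose $u_M$ with an increasing diffeomorphism of $\mathbb R$ so that $u_M=g_1$ near $\Delta$. The map $G_M$ remains a diffeomorphism, and $T_M$ remains elementary.

Now $g\circ G_M^{-1}=(t,-h(s,t))$ near $G_M(\Delta)$, with $\partial_sh>0$. Each nonempty horizontal section of $G_M(\Delta)$ is an interval containing a zero $s_0(t)$ of $h$, and $s_0$ is smooth. Extend $s_0$ smoothly to $\mathbb R$, and choose a smooth $k>0$ on $\mathbb R^2$ that equals $\partial_sh$ near $G_M(\Delta)$. Then $\int_{s_0(t)}^sk(s',t)\,ds'$ equals $h$ on $G_M(\Delta)$ and defines the elementary map $T_{M+1}$. ∎

### C. Proof of Lemma 6

Let $\mathcal H$ be the set of maps $x\mapsto U^\top\Lambda z$ from (2) for which the left side of (3) is positive definite. For $H\in\mathcal H$ and $\mu>0$, the map $\mu x+H(x)$ is a block, since (3) holds for large $\gamma$. It therefore suffices to approximate $\nabla\Phi$ from $\mathcal H$.

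*Uniform approximation.* Let the entries of $Ax+a$ be finitely many tangent planes of $\Phi$, with maximum $p(x)$. For $\lambda>0$, define

$$\Psi(x)\triangleq\max_{z\ge0}\Big[z^\top(Ax+a)-\frac\lambda2(\mathbf1^\top z-1)^2-\frac1{2\lambda}\|z\|^2\Big].$$

The maximizer $z^*(x)$ is unique. So $\Psi$ is convex and differentiable, with $\nabla\Psi=A^\top z^*$. Moreover,

$$p-\frac1{2\lambda}\le\Psi\le p+\frac{p^2}{2\lambda}.$$

Thus a sequence of such functions converges pointwise to $\Phi$. When differentiable convex functions converge pointwise on an open convex set to a differentiable limit, their gradients converge locally uniformly [18, Theorem 25.7]. It remains to approximate $A^\top z^*$.

Put $Q\triangleq\lambda\mathbf1\mathbf1^\top+I/\lambda$ and $\kappa\triangleq1/\|Q\|$, so that $\|I-\kappa Q\|<1$. The projected gradient iteration

$$z_k=\mathrm{ReLU}\big((I-\kappa Q)z_{k-1}+\kappa(Ax+a+\lambda\mathbf1)\big),\qquad z_0=0,$$

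converges to $z^*$ locally uniformly. Hence $L^{-1}\sum_{k=1}^LA^\top z_k\to A^\top z^*$. This average equals $U^\top\Lambda z$ with $U_k=\kappa A$ and $\Lambda=I/(\kappa L)$. Since $\|W\|<1$, the left side of (3) is positive definite.

To replace ReLU by $\sigma$, multiply $U$ and $b$ by $t$, and $\Lambda$ by $t^{-2}$. This is equivalent to using the activation $\sigma(t\,\cdot)/t$, which tends uniformly to ReLU as $t\to\infty$.

*Approximation of derivatives.* Choose a mollifier $k\ge0$ such that $k*\nabla\Phi$ is $\mathcal C^1$-close to $\nabla\Phi$ on the compact set. If $H\in\mathcal H$ is uniformly close enough to $\nabla\Phi$ on a neighborhood, then $k*H$ is $\mathcal C^1$-close to $k*\nabla\Phi$. Since $H$ is $\mathcal C^1$, the Riemann sums of $k*H$ converge in $\mathcal C^1$.

Each Riemann sum is a positive combination of translates of $H$. It belongs to $\mathcal H$: place copies of $H$ in parallel, shift their biases, and scale their matrices $\Lambda$. ∎

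### D. Proof of Proposition 1

*Step 1: Extension.* For $x=re$ with $r\ge1$ and $\|e\|=1$, redefine

$$f(x)\triangleq\max\{2-r,0\}\big(f(e)-(r-1)e\big).$$

The extended field is 3-Lipschitz. We divide it by 3 and prove the proposition with $100\varepsilon$ in place of $300\varepsilon$. Thus $f$ is 1-Lipschitz on $\mathbb R^2$, satisfies $\|f(x)\|\le\|x\|$, and vanishes outside $B_2$.

Positive invariance gives $e^\top f(e)\le0$, so $\dot r<0$ for $1<r<2$. Every trajectory in $B_2$ therefore approaches $\overline B$. Since $\overline B$ is a compact subset of the open ROA, every such trajectory tends to $0$.

In particular, $f\ne0$ on $B_2\setminus\{0\}$. Since $f$ points inward on the circle $r=3/2$, there is a continuous angle $\Theta$ from $-x$ to $f(x)$ on all of $B_2\setminus\{0\}$.

*Step 2: Cells.* Tile the plane by closed regular hexagons of diameter $\varepsilon$, one of them centered at $0$. Let $n=O(\varepsilon^{-2})$ be the number of cells that meet $\overline B_3$.

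Call a cell *fast* if $\|f\|\ge100\varepsilon$ somewhere on it, and *slow* otherwise. On a fast cell, $\|x\|\ge\|f\|\ge99\varepsilon$. So a fast cell lies in $B_2\setminus\{0\}$, and on it both $\Theta$ and the polar angle have oscillation less than 1.

For $x\in B_2\setminus\{0\}$, call a direction *allowed* if its angle with $f(x)$ is less than

$$\eta(x)\triangleq\min\{1,\,100\varepsilon/\|f(x)\|\}.$$

The allowed directions form an open convex cone that depends continuously on $x$. Below, a *lift* is a lift to the universal cover of $\mathbb R^2\setminus\{0\}$, on which the polar angle $\varphi$ is single-valued.

*Step 3: A sparse approximate trajectory.* Let $x(t)$ be a trajectory in $B_2\setminus\{0\}$ that starts farther from $0$ than every fast cell. Put $t_0\triangleq0$. Given $t_i$, call $i$ *active* if $\|f(x(t))\|\ge90\varepsilon$ for some $t\in[t_i,t_i+1]$. Speeds change by less than a factor of $2.72$ in unit time. So for active $i$, we have $\|f(x(t))\|\ge33\varepsilon$ on the whole interval.

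For active $i$, let $d_i$ be the largest $d\ge0$ such that

$$\|x(t+d)-x(t)\|\le\varepsilon\quad\text{for some }t\in[t_i,t_i+1].$$

It exists because $x(t)\to0$. For inactive $i$, put $d_i\triangleq0$. Define $t_{i+1}\triangleq t_i+1+d_i$ and

$$y_i(s)\triangleq(1-s)\,x(t_i+s)+s\,x(t_i+d_i+s),\qquad0\le s\le1 .$$

These pieces join up. We stop at a junction in the interior of the central cell.

Inactive pieces are trajectories of $f$. On an active piece, Grönwall's inequality keeps the two blended trajectories within $3\varepsilon$ of each other. Hence

$$\|y_i(s)-x(t_i+s)\|\le3\varepsilon,\qquad\|\dot y_i-f(y_i)\|\le5\varepsilon,\qquad\|f(y_i)\|\ge30\varepsilon .$$

So all tangents are allowed. Also $\|\dot y_i\|\le2\|y_i\|$, so $\varphi$ has total variation at most 2 on each piece.

We claim that only $O(1)$ pieces meet a given fast cell $Q$. Suppose $y_i(s)$ and $y_j(s')$ lie in $Q$, with $i<j$ and $s,s'\in[0,1)$. Then $i$ is active and $(t_j+s')-(t_i+s)>d_i$. By maximality of $d_i$, the points $x(t_i+s)$ and $x(t_j+s')$ are more than $\varepsilon$ apart. All such points lie within $3\varepsilon$ of $Q$, so there are $O(1)$ of them. Including the endpoints $s=1$ at most doubles the count.

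Approximate the curve by a polygonal one in general position with respect to itself and the tiling. If the approximation is fine enough, its directions remain allowed, each piece has polar variation at most 3, and no piece meets a new fast cell. Erase loops in chronological order to obtain a simple polygonal arc $\gamma$. What remains of each piece is a subarc of $\gamma$. Consequently,

$$\text{a lift of }\gamma\text{ meets only }O(1)\text{ lifts of each fast cell.}\tag{9}$$

*Step 4: Rerouting.* Each connected component of the union of fast cells is bounded by disjoint Jordan polygons. Call it a *ring* if it separates $0$ from infinity. A *hole* of a ring is a bounded component of its complement that does not contain $0$.

The rings are nested. Denote them $E_1,\dots,E_p$ from the outside in, and let $n_j$ be the number of cells of $E_j$. Filling the holes of $E_j$ gives a closed annulus $Z_j$, and these annuli are disjoint. The arc $\gamma$ contains a subarc $\gamma_j$ that crosses $Z_j$ from its outer to its inner boundary and otherwise lies in its interior.

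We first modify $\gamma_j$ inside each hole $H$ of $E_j$. There it consists of finitely many disjoint cross-cuts. Delete from $\partial H$ a point that is not an endpoint of a cross-cut. The endpoints of each cross-cut then bound an interval of $\partial H$, and these intervals are nested or disjoint.

Replace each cross-cut by a polygonal arc that keeps short initial and final segments and otherwise runs parallel to its interval, just inside $H$. Place larger intervals farther from $\partial H$. The new arcs are disjoint, have $O(n_j)$ edges each, and meet no fast cell except at their endpoints.

This replacement preserves two quantities.

- The increment of $\varphi$ is unchanged, because $\overline H$ is a disc that omits $0$.
- The total turning of the tangent is unchanged. Indeed, each of the two cross-cuts forms a Jordan polygon with the same boundary interval, the same orientation, and the same two corner angles. Both polygons therefore have the same total turning $\pm2\pi$.

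Call the modified arc $\gamma_j'$.

We next connect these arcs. The fast components between $Z_j$ and $Z_{j+1}$ are not rings. Once filled in, they form finitely many disjoint closed discs, whose removal leaves the region connected. So $\gamma_j'$ can be joined to $\gamma_{j+1}'$ by a simple polygonal *link* through the centers of distinct slow cells. We choose the link to meet no fast cell except at its endpoints, where it continues the two arcs straight for a short distance.

In the same way, link $\gamma_p'$ to $0$, and link $\partial B_3$ to $\gamma_1'$ inside $B_3$. If there is no ring, use a single link from $\partial B_3$ to $0$. Finally, attach a radial ray coming from infinity.

The result is a simple polygonal curve $\Gamma$ from infinity to $0$. It is radial at both ends and meets no fast component other than the rings. Its links have $O(n)$ edges in total.

*Step 5: Angle bounds.* Let $\theta_\Gamma$ be the angle from $-x$ to the tangent of $\Gamma$. We normalize it to vanish near $0$, and take each corner angle in $(-\pi,\pi)$.

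Along $\gamma_j$ all directions are allowed, and rerouting preserved both the turning and the increment of $\varphi$. So there are constants $k_j\in2\pi\mathbb Z$ with

$$|\theta_\Gamma-\Theta-k_j|<\eta\quad\text{on }\Gamma\cap E_j .\tag{10}$$

The oscillation of $\Theta$ on the connected set $E_j$ is at most $n_j$. Along a polygonal arc, $\theta_\Gamma$ changes by at most $2\pi$ per edge. Hence $\theta_\Gamma$ has oscillation $O(n_j)$ on $\gamma_j'$. Adding the contributions of the rings and the links gives $|\theta_\Gamma|=O(n)$.

Set $\Theta^*\triangleq\Theta+k_j$ on $E_j$. On every other fast component, let $\Theta^*$ be $\Theta$ plus a multiple of $2\pi$ that brings one of its values into $[0,2\pi)$. Then $|\Theta^*|=O(n)$ on all fast cells.

We also need to bound $\varphi$ along $\Gamma$. Form a reference path $\Gamma_0$ from $\Gamma$ by replacing each $\gamma_j'$ with a path through distinct cells of $E_j$ that has the same endpoints. The polar angle has oscillation $O(n)$ on $\Gamma_0$. Each lift of $\Gamma_0$ separates the points below its range of $\varphi$ from those above. So if $\varphi$ has oscillation $w$ on $\Gamma$, a lift of $\Gamma$ meets at least $w/(2\pi)-O(n)$ lifts of $\Gamma_0$.

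On the other hand, each link accounts for one such lift. By (9), each fast cell accounts for $O(1)$ of them, since rerouting did not change increments of $\varphi$. Therefore $w=O(n)$.

Now round the corners of $\Gamma$ to make it smooth. The angle bounds persist, and so does (10), because the cones of allowed directions are open and convex.

*Step 6: The Lyapunov function.* There is a smooth function $\theta$ on $\mathbb R^2$ such that:

- $\theta=\theta_\Gamma$ on $\Gamma$;
- $|\theta-\Theta^*|<\eta$ on the fast cells;
- $|\theta|\le Cn$;
- $\theta$ is constant near $0$ and near infinity.

Indeed, these conditions are convex, and by (10) they can be met near every point. A partition of unity combines the local choices.

Put $X(x)\triangleq-R_{\theta(x)}x$. This field equals $-x$ near $0$ and near infinity, and it has $\Gamma$ as an orbit. By Lemma 2, all its orbits tend to $0$.

Let $\tau(x)$ be the signed time at which the orbit of $x\neq0$ crosses a fixed small circle about $0$. Set $V\triangleq\exp(2\tau)$ and $V(0)\triangleq0$. Then $V$ is a multiple of $\|x\|^2$ near $0$, and $\nabla V^\top X=-2V$. Its sublevel sets are flow images of the small disc, and they exhaust the plane. So $V$ is admissible on a sublevel set $\Delta$ with $\overline B\subset\Delta^\circ$.

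On slow cells, $v(\nabla V)^\top f\le\|f\|<100\varepsilon$. On fast cells,

$$v(\nabla V)^\top f\le\|f\|\big(v(\nabla V)^\top v(X)+\eta\big)\le100\varepsilon .$$

It remains to bound the backturn. Each level curve meets $\Gamma$ exactly once. Over one period starting at that point, its lift lies between two consecutive lifts of $\Gamma$. So $\varphi$ has oscillation at most $w+2\pi$ on it.

Since $\nabla V^\top X<0$, the normal angle $\nu$ can be chosen within $\pi/2$ of $\varphi+\theta$. The backturn is at most the oscillation of $\nu$ over a period, which is $O(n)=O(\varepsilon^{-2})$. ∎

### E. Proof of Theorem 3, Part 2

The energy $\mathcal E\triangleq w^2/2+P(y)$ satisfies $\dot{\mathcal E}=-\delta w^2\ge-2\delta\mathcal E$, so the flow is complete. Put $c_1\triangleq\max\{3/16,\,1/4-\delta/8\}$, which is less than the barrier height $1/4$.

*Turning points.* A *turning point* is a time $t\ge0$ at which $w=0$. We claim that a nonconstant trajectory in $\mathcal R$ with at most $N$ crossings has at most $N+2$ turning points outside $\{\mathcal E\le c_1,\ y>0\}$.

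No turning point has $-1\le y\le0$, since such states are not in $\mathcal R$. So maxima of $y$ lie in $y>1$, and minima lie in $y<-1$ or in $0<y<1$. Before the first minimum of the second kind, consecutive turning points are separated by a crossing. There are at most $N+1$ of them.

At the first minimum of the second kind, $\mathcal E<1/4$. Suppose that a next turning point exists and has energy above $3/16$. On the way there, the trajectory traverses $1/\sqrt2\le y\le1$, where $P\le1/16$, at speed $w\ge1/2$. It loses energy $\delta\int w\,dy>\delta/8$. So in every case the next turning point, and all later ones, lie in $\{\mathcal E\le c_1,\ y>0\}$. This proves the claim.

*Inside the well.* Fix $c_1<c_2<c_3<1/4$. On the compact set $\{\mathcal E\le c_3,\ y>0\}$, let $V_0\triangleq\mathcal E+\kappa wP'(y)$. Then

$$\dot V_0=-\delta w^2+\kappa\big(P''w^2-\delta wP'-P'^2\big).$$

For small $\kappa>0$, this is at most a negative multiple of $\|x\|^2$. Also for small $\kappa$, the function $V_0$ is admissible on $\Delta_0\triangleq\{V_0\le c_2\}$, and the interior of $\Delta_0$ contains $\{\mathcal E\le c_1,\ y>0\}$.

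We can write $V_0=\frac12(w+\kappa P')^2+(P-\frac12\kappa^2P'^2)$, where the last bracket has its only critical point at $y=1$. So $\partial_wV_0$ vanishes at exactly two points of each level curve. Thus $\nu\in\pi\mathbb Z$ exactly twice per period. Since $\nu$ gains $2\pi$ per period, it follows that $\beta(V_0)<\pi$.

*Extension.* By (7), the set $\mathcal O\triangleq\{x\in\mathcal R\mid N(x)\le N\}$ is open. It is positively invariant and contains $\Omega\cup\Delta_0$.

Use coordinates $(p,t)\in\partial\Delta_0\times\mathbb R$ on $\mathcal R\setminus\{0\}$, where $(p,t)$ is the state that reaches $p$ after time $t$. There is a smooth $T>0$ on $\partial\Delta_0$ such that $\Delta\triangleq\{0\}\cup\{t\le T(p)\}$ satisfies $\Omega\subset\Delta^\circ$ and $\Delta\subset\mathcal O$. Indeed, a constant works near each $p$, and the valid values form an interval, so a partition of unity applies.

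Extend $V_0$ from $\Delta_0$ to a function $V$ by prescribing a smooth derivative $\partial_tV>0$ that has the same integral over every interval $[0,T(p)]$. Then $V$ is admissible on $\Delta$, and $\nabla V^\top f$ is at most a negative multiple of $\|x\|^2$ there.

*Backturn.* Along a trajectory, $f$ is vertical exactly at turning points. At these points its angle has time derivative $-1$. By the claim, the angle of $f$ at $(p,t)$ minus its angle at $(p,0)$ lies in $(-\pi,(N+3)\pi)$ for $0\le t\le T(p)$.

Each level curve outside $\Delta_0$ is a graph over $\partial\Delta_0$. On both curves, the outer normal is within $\pi/2$ of $-f$. So their normal angles at the same $p$ differ by an amount in $(-2\pi,(N+4)\pi)$. It follows that

$$\beta(V)<\pi+(N+6)\pi=(N+7)\pi .$$

*Conclusion.* Scale $V$ so that $V<1$ on $\Omega$ and $V>1$ on $\partial\Delta$. Theorem 1 gives $\widehat V\in\widehat{\mathcal V}_{N+11}$ with the same two properties and, by (5), with $\nabla\widehat V^\top f\le0$ on $\Delta$. Since $S_1(\widehat V)$ is connected, $\Omega\subset S_1(\widehat V)\subset\Delta\subset\mathcal R$. Lemma 1 now gives models with arbitrarily small error on $\Omega$. ∎
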